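\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\begin{center}
{\Large\textbf{Conditional Stochastic Optimization with a Rapidly Mixing\\[2pt] Joint Law: Lattice Hardness and SZK-Completeness}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Conditional stochastic optimization (CSO) asks for the minimizer of $F(\xi)=\E[f(Z,\E[g(Z,X,\xi)|Z])]$. We ask whether this can be computed efficiently, by any method, when Markov chain Monte Carlo mixes rapidly on the joint law of $(Z,X)$. We prove that a one-parameter least-squares CSO problem is at least as hard as approximating the length of the shortest vector of a lattice within a polynomial factor. This holds for joint laws on $\R^d$ that have local interactions, can be simulated exactly, and have dimension-free log-Sobolev and smoothness constants. The hardness persists, for every fixed $\varepsilon>0$, for laws on a compact domain that have Poincar\'e constant at most one, conditional potentials with Hessian at least $-\varepsilon I$, and a smoothness constant depending only on $\varepsilon$. For rapidly mixing Ising models and polynomials $f,g$ of fixed degree, approximating the gradient is complete for the class SZK of statistical zero knowledge, and the convex problems can be solved in randomized polynomial time if and only if $\mathrm{SZK}=\mathrm{BPP}$. For general rapidly mixing laws given by a density oracle, we prove an unconditional exponential lower bound.
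\end{abstract}

\section{Introduction}

Let $(Z,X)$ have law $\mu$ on a $d$-dimensional space $\mathsf Z\times\mathsf X$ and let $\Xi\subseteq\R^k$. Given $g:\mathsf Z\times\mathsf X\times\Xi\to\R^{k'}$ and $f:\mathsf Z\times\R^{k'}\to\R$, the conditional stochastic optimization (CSO) problem is
$$
\min_{\xi\in\Xi}F(\xi),\qquad F(\xi)=\E\big[f\big(Z,\E[g(Z,X,\xi)|Z]\big)\big].
$$
Both $F$ and its gradient are nested expectations. We suppose that $\mu$ is specified by an unnormalized density. An ordinary expectation of a bounded function is easy to approximate once a Markov chain for $\mu$ mixes rapidly, for example under a log-Sobolev inequality and a bound on the Hessian \cite{vw}. The question of this article is whether the same is true of CSO.

If the law of $X$ given $Z$ can be sampled exactly, there are efficient biased \cite{hu} and unbiased \cite{goda} gradient estimators. Wang and Wang \cite{ww} replace exact conditional draws by coupled Markov chains. Alvarez and Jasra \cite{aj}, whose article prompted this one, use Markov chain Monte Carlo (MCMC) for both variables inside a stochastic approximation scheme. These works assume that a chain for the \emph{conditional} law behaves well. Smith and Ruszczy\'nski \cite{sr} use only joint samples, and instead learn a model of the conditional expectation. One might hope that good mixing of $\mu$ makes such extra ingredients unnecessary.

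We show that it does not, in three ways.
\begin{enumerate}
\item A polynomial-time algorithm for a strongly convex one-parameter CSO problem would approximate the shortest vector length in every lattice within a polynomial factor. This is so even if the log-Sobolev and smoothness constants of $\mu$ are absolute constants and its Gibbs sampler mixes at the optimal rate (Theorem \ref{thm:1}).
\item That problem is easy if $\mu$ can be simulated and its conditional laws are log-concave. It is again lattice-hard for any fixed amount of non-convexity, however small relative to the spectral gap of $\mu$ (Theorem \ref{thm:2}).
\item For Ising models with polynomial mixing time and polynomials $f,g$ of fixed degree, approximating $\nabla F$ is SZK-complete (Theorem \ref{thm:3}). A variant of the construction gives an exponential lower bound for density oracles, with no complexity assumption (Proposition \ref{prop:oracle}).
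\end{enumerate}

Conditional \emph{sampling} is known to be cryptographically hard even when the joint law is easy to sample; see \cite{gupta}. That does not settle our question, because a nested expectation averages over $Z$. If $Z$ is an injective one-way function of $X$, then the conditional law is intractable, yet $F(\xi)=\E[f(Z,g(Z,X,\xi))]$ is an ordinary expectation. The closest result we know is that of Berman, Degwekar, Rothblum and Vasudevan \cite{bdrv}. They prove that the triangular discrimination between the outputs of two arbitrary circuits, which is a quadratic nested expectation, is SZK-complete. Our membership proof extends their comparison with entropy to higher degrees. Bhatnagar, Bogdanov and Mossel \cite{bbm} prove SZK-hardness of diagnosing the convergence of chains given by circuits, and \cite{clwe} derives hardness of learning Gaussian mixtures from lattices. To our knowledge, no hardness result for nested expectations was known under dimension-free functional inequalities or for rapidly mixing Ising models.

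The main construction starts from the observation of Goldreich and Goldwasser \cite{gg} that noise hides a short lattice vector but not a long one, and from the parity argument of \cite{gmss}. Their experiment requires dense arithmetic at high precision. Dimension-free constants, in contrast, call for local observations with a constant level of noise. We split the arithmetic into local linear relations, as is done over finite fields in \cite{aik}. We then obtain exponential precision from constant precision by using the doubling map of the circle. Finally we replicate each variable over an expander, an idea from noisy computation \cite{pip} that is related to group synchronization \cite{abbe}. The Ising construction uses a randomly moving clock, as in Brownian computation \cite{bennett}.

Section \ref{sec:approach} sets up the problems and states the results. Section \ref{sec:ex} constructs the hard models. The proofs are in Appendices \ref{app:a}--\ref{app:d}.

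\section{Approach}\label{sec:approach}

\subsection{A Test Problem}

All of our lower bounds concern one problem. Given a bounded $\psi:\mathsf X\to\R$, take $\Xi=[0,1]$, $g(z,x,\xi)=(\xi\psi(x),1-\xi)$ and $f(z,u)=|u|^2$, where $|\cdot|$ is the Euclidean norm. Then
\begin{equation}\label{eq:test}
F(\xi)=Q\xi^2+(1-\xi)^2,\qquad Q:=\E\big[\E[\psi(X)|Z]^2\big],
\end{equation}
and the minimizer is $\xi^\star=1/(1+Q)$. An algorithm \emph{solves the test problem} if, given a description of $\mu$ and $\psi$, it returns a number within $1/10$ of $\xi^\star$ with probability at least $2/3$. Such an algorithm distinguishes $Q\le1/4$ from $Q\ge3/4$, since $4/5-4/7>1/5$.

We have $F'(1)=2Q$. Hence a gradient estimator with bias at most $1/10$, polynomial variance and polynomial expected cost solves the test problem in polynomial time, by averaging. Each lower bound below therefore also applies to unbiased gradient estimators.

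\subsection{Reference Problems}

An instance of $\mathrm{GapSVP}_\gamma$ is a nonsingular $B\in\Z^{n\times n}$ and a rational $r>0$, of total bit length $N$. It is \emph{short} if the lattice $B\Z^n$ has a nonzero vector of length at most $r$. It is \emph{long} if every nonzero vector has length greater than $\gamma r$. The task is to tell these cases apart. No polynomial-time algorithm is known for any $\gamma$ polynomial in $n$, and this presumed hardness is a foundation of lattice cryptography \cite{regev}.

We regard SZK and BPP as classes of promise problems. We need only that the following two problems are SZK-complete under polynomial-time many-one reductions. In each, the input is a pair of Boolean circuits $D_0,D_1$, identified with their output laws on uniform input.
\begin{itemize}
\item \emph{Statistical Difference} \cite{sv}: is the total variation distance between $D_0$ and $D_1$ at least $0.99$, or at most $0.01$?
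\item \emph{Entropy Difference} \cite{gv}: is $\mathcal H(D_0)-\mathcal H(D_1)$ at least one bit, or at most minus one bit? Here $\mathcal H$ is Shannon entropy.
\end{itemize}

\subsection{Theory}

Write $\Ent h=\E[h\log h]-\E[h]\log\E[h]$ for $h\ge0$. The Gibbs sampler is always the one that updates a single uniformly chosen coordinate. We use three sets of conditions.

\begin{itemize}
\item[\textbf{(A1)}] The law $\mu\propto e^{-V}$ is on $\R^d$ and, for a constant $C$:
\begin{enumerate}
\item $V(w)-|w|^2/2$ is a sum of terms bounded by $C$. Each term involves at most $C$ coordinates and each coordinate occurs in at most $C$ terms. Moreover $-CI\preceq\nabla^2V\preceq CI$.
\item $\Ent h^2\le C\,\E|\nabla h|^2$ for all smooth $h$.
\item A step of the Gibbs sampler multiplies the relative entropy with respect to $\mu$ by at most $1-1/(Cd)$.
\end{enumerate}
\item[\textbf{(A2)}] $\mathsf Z$ is a flat torus, $\mathsf X$ is a product of discs, $\mu\propto e^{-V}$ and, for constants $C,\varepsilon$:
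\begin{enumerate}
\item $-CI\preceq\nabla^2V\preceq CI$.
\item $\Var h\le\E|\nabla h|^2$ for all smooth $h$.
\item $\nabla_x^2V(z,x)\succeq-\varepsilon I$ for all $(z,x)$.
\end{enumerate}
\item[\textbf{(A3)}] For a fixed integer $q\ge2$:
\begin{enumerate}
\item $\mu\propto2^{-\mathcal E}$ on $\{0,1\}^d$, where $\mathcal E$ is a quadratic polynomial with integer coefficients given in unary. The variable $Z$ is a given subset of the bits and $X$ is the rest.
\item An integer $\tau$ is given in unary. From every start, $\tau$ steps of the Gibbs sampler are within $1/4$ of $\mu$ in total variation.
\item $\Xi=[0,1]^k$. The function $f$ is a polynomial in $u$, and each component of $g$ is a polynomial in $\xi$, all of degree at most $q$. Their coefficients are dyadic numbers in $[-1,1]$, computed by given circuits from $z$ and from $(z,x)$ respectively.
\end{enumerate}
\end{itemize}

\begin{theorem}\label{thm:1}
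There is an absolute constant $C$ such that every model of Section \ref{sec:m1} satisfies (A1). If a randomized polynomial-time algorithm solves the test problem for these models, then $\mathrm{GapSVP}_\gamma$ with $\gamma=C\sqrt{n\log N}$ can be solved in randomized polynomial time.
\end{theorem}

\begin{theorem}\label{thm:2}
For every $\varepsilon>0$, the constants of Section \ref{sec:m2} can be chosen so that every model of that section satisfies (A2), with $C$ depending only on $\varepsilon$. A randomized polynomial-time algorithm that solves the test problem for these models has the same consequence as in Theorem \ref{thm:1}.
\end{theorem}

In both theorems $\mu$ can be simulated exactly from $O(d)$ draws in dimension one or two. Exact joint samples therefore do not help.

The threshold $\varepsilon=0$ in Theorem \ref{thm:2} is sharp. At $\varepsilon=0$ each conditional law is log-concave on a known convex body. For each simulated $Z$, one can then draw two nearly exact independent copies $X,X'$ in polynomial time \cite{lv}, and estimate $Q$ by averaging $\psi(X)\psi(X')$.

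For the next result, \textsc{Gradient} is the following promise problem. The input is an instance of (A3), a dyadic $\xi\in\Xi$, an index $i$, a rational $a$, and an integer $M$ in unary. The task is to decide whether $\partial_iF(\xi)\ge a+1/M$ or $\partial_iF(\xi)\le a$.

\begin{theorem}\label{thm:3}
Fix $q\ge2$.
\begin{enumerate}
\item \textsc{Gradient} is in SZK.
\item \textsc{Gradient} is SZK-hard. This holds already for the test problem, on Ising models of bounded degree with coefficients of size $O(\log d)$.
\item The instances of (A3) with convex $F$ can be minimized to within $1/M$, in randomized time polynomial in $M$ and the input length, if and only if $\mathrm{SZK}=\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

By the first part, \textsc{Gradient} is not NP-hard under many-one reductions unless the polynomial hierarchy collapses; see \cite{sv}. We do not know whether the test problem is SZK-hard under (A1), or whether Theorem \ref{thm:2} holds with a log-Sobolev inequality. The last result is unconditional. It applies to every method that accesses the density only by evaluating it.

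\begin{prop}\label{prop:oracle}
For each $n$ there is a family of positive unnormalized densities on $\{0,1\}^d$, with $d=O(n)$, whose Gibbs samplers have mixing time polynomial in $n$, and which has the following property. An algorithm that sees only density values at points of its choice and independent exact draws from $\mu$ needs $\Omega(2^{n/2})$ of them to solve the test problem.
\end{prop}

\section{Examples}\label{sec:ex}

Let $\T=\R/\Z$, let $\|t\|$ be the distance from $t$ to the nearest integer, and put $\mathrm e(t)=\exp(2\pi\mathrm it)$. We call an integer matrix $H$ \emph{sparse} if its absolute row sums are at most $3$ and its absolute column sums are at most $15$.

The first two examples share the following experiment. To each column $i$ of a sparse $H$ attach a uniform angle $\Theta_i\in\T$ and a radius $\rho_i\in[0,1]$. All of these are independent and the radii have a common law. One observes
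\begin{equation}\label{eq:obs}
Y=H\Theta+W\pmod 1.
\end{equation}
Given the angles and radii, the $W_j$ are independent with densities proportional to $\exp(b_j\cos2\pi w)$, where $b_j=\beta\prod_i\rho_i^{|H_{ji}|}$. For a column $i$ set
$$
\psi_i=\sqrt2\cos(2\pi\Theta_i),\qquad Q_i=\E\big[\E[\psi_i|Y]^2\big].
$$

\begin{prop}\label{prop:red}
There are absolute constants $\beta,\delta,C>0$ and a polynomial-time algorithm with the following property. Given an instance of $\mathrm{GapSVP}_\gamma$ with $\gamma=C\sqrt{n\log N}$, the algorithm either decides it, or returns a sparse $H$ and sets of columns $\mathcal I_1,\dots,\mathcal I_n$. In the second case, for every law of the radii with $\mathbb P(\rho_i<1/2)\le\delta/10$:
\begin{enumerate}
\item if the instance is long, each of the sets contains a column $i$ with $Q_i\ge3/4$;
\item if the instance is short, one of the sets has $Q_i\le1/4$ for all of its columns.
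\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:a}. From now on $\beta$ has this value. Informally, the joint law mixes quickly because changing one angle affects only a bounded number of observations. Given $Y$, the large moves that remain plausible shift many angles at once, and these moves correspond to short lattice vectors.

\subsection{A Local Perturbation of the Gaussian Law}\label{sec:m1}

Take $\rho_i\equiv1$. Let $\Phi$ be the standard normal distribution function, applied to each coordinate. Identify $\T$ with $[0,1)$ and put $X=\Phi^{-1}(\Theta)$ and $Z=\Phi^{-1}(Y)$. Then $\mu\propto e^{-V}$ with
\begin{equation}\label{eq:V}
V(z,x)=\frac{|z|^2+|x|^2}2-\beta\sum_j\cos2\pi\big(\Phi(z_j)-(H\Phi(x))_j\big).
\end{equation}
A model is described by a sparse $H$ and a column $i$, and $\psi=\psi_i$. Clearly $Q=Q_i$.

\subsection{Nearly Log-Concave Conditional Laws}\label{sec:m2}

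Fix a large integer $p$ and put $K=\sqrt p$ and $R=\sqrt{2\log p}$. Let $S_i=\rho_i\mathrm e(\Theta_i)$ have density proportional to $\exp(K|s|^2)$ on the unit disc of $\mathbb C$, and generate $Y$ by \eqref{eq:obs}. For each $i$ and $1\le l\le p$, draw a further independent uniform angle $\alpha_{il}$. Given all of these variables, draw the $U_{il}$ independently from the disc $|u|\le R$ with densities
$$
\frac{\exp(-|u-\mathrm e(\alpha_{il})S_i|^2)}{\mathcal N(S_i)},\qquad \mathcal N(s)=\int_{|u|\le R}e^{-|u-s|^2}du.
$$
Set $X=(S,U)$ and $Z=(\alpha,Y)$, each rescaled by a constant that depends only on $p$ and is given in Appendix \ref{app:c}. Again $\psi=\psi_i$. Since $\alpha$ is independent of $(S,Y)$, we have $Q=Q_i$. The role of the $U_{il}$ is to spread the negative curvature in $S_i$ over many coordinates.

\subsection{An Ising Model}\label{sec:m3}

Let $D_0,D_1$ be circuits with $n$ input bits and put $\mathcal C(b,\omega)=D_b(\omega)$. Write $\mathcal C$ as a list of $T_0\ge n+1$ gates, each reading at most two inputs or earlier gates. By adding copy gates we arrange that each input and gate is read at most twice, and that the outputs are distinct gates. Append constant gates until there are $T=200T_0$ gates.

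The model has one bit for each of the $n+1$ inputs. Gate $t$ has a clock bit $c_t$ and a value bit $v_t$, subject to
\begin{equation}\label{eq:gate}
c_t\le c_{t-1},\qquad v_t=c_tG_t.
\end{equation}
Here $c_0=1$, and $G_t$ is the function of gate $t$ applied to the input and value bits that it reads.

Condition \eqref{eq:gate} involves at most five bits. We enforce it by a quadratic penalty, as in \cite{ros}. On bits, $P(a,a',y)=aa'-2ay-2a'y+3y$ is zero if $y=aa'$ and is at least one otherwise. Write each forbidden pattern as a product $a_1\cdots a_j$ of bits and complemented bits. Introduce auxiliary bits $y_2,\dots,y_j$ for it, put $y_1=a_1$, and form $y_j+\sum_{l=2}^jP(y_{l-1},a_l,y_l)$. Let $E_t$ be the sum of these expressions over the forbidden patterns. Then $E_t$ is a nonnegative integer. It vanishes exactly when \eqref{eq:gate} holds and the auxiliary bits take their unique correct values.

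\emph{Cell} $t$ consists of $c_t$, $v_t$ and the auxiliary bits of $E_t$. It has at most $\kappa$ bits, for an absolute constant $\kappa$. Define
$$
\mathcal E=\lambda\sum_{t=1}^TE_t,\qquad\lambda=\big\lceil\kappa+\log_2(200T(T+1))\big\rceil.
$$
Let $Z$ be the value bits of the output gates, let $X$ be all other bits, and let $\psi=(-1)^b$. The degree of the model is bounded and its coefficients are $O(\log d)$.

\appendix

\section{Proof of Proposition \ref{prop:red}}\label{app:a}

\subsection{The construction}

We treat $\gamma=\Gamma\sqrt n$, where the positive integer $\Gamma=O(\sqrt{\log N})$ is fixed at the end. This covers every larger $\gamma$.

Put $\Delta=|\det B|$, $A=\Delta B^{-1}\in\Z^{n\times n}$, $r'=r/(2\Delta)$ and
$$
\Lambda=\{y\in\R^n:2Ay\in\Z^n\}=(2\Delta)^{-1}B\Z^n.
$$
Since $\Lambda\supseteq\frac12\Z^n$, the instance cannot be long if $\Gamma r'\ge1$, and we then answer ``short''. Otherwise choose $\ell\ge1$ with $2^{-\ell}\le\Gamma r'<2^{1-\ell}$. Then
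\begin{align}
\text{long}&\ \Longrightarrow\ |v|_\infty>2^{-\ell}\ \text{ for all }v\in\Lambda\setminus\{0\},\label{eq:long}\\
\text{short}&\ \Longrightarrow\ |v|\le2^{1-\ell}/\Gamma\ \text{ for a shortest }v\in\Lambda\setminus\{0\}.\label{eq:short}
\end{align}

Using binary expansions, build a list $w_1,\dots,w_L$ of integer linear forms in $y$ as follows. For $i\le n$, $w_i=y_i$. Each later form is given by an instruction $w_c=w_a\pm w_{a'}$ or $w_c=w_a$, with $a,a'<c$. The forms $(Ay)_i$ and $2(Ay)_i$ occur at positions $c_i,c_i'>n$. By inserting chains of copy instructions we ensure that each position is used at most twice as an operand.

Put $J=\ell+2L+N+10$. The numbers $\ell,L,J$ are bounded by a polynomial in $N$ that does not depend on $\Gamma$. Consider the following equations in the \emph{variables} $\theta_{c,j}\in\T$, for $1\le c\le L$ and $0\le j\le J$:
\begin{itemize}
\item[(E1)] $\theta_{c,j+1}-2\theta_{c,j}=0$, for all $c$ and $j<J$;
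\item[(E2)] $\theta_{c,j}-(\theta_{a,j}\pm\theta_{a',j})=0$ or $\theta_{c,j}-\theta_{a,j}=0$, according to instruction $c$, for $c>n$ and all $j$;
\item[(E3)] $\theta_{c_i',j}=0$, for $i\le n$ and all $j$;
\item[(E4)] $\theta_{i,j}=0$, for $i\le n$ and $j\le\ell$.
\end{itemize}
The absolute coefficients sum to at most $3$ in each equation and to at most $7$ for each variable.

For every perfect square $m\ge4$ there is an explicit graph on $m$ vertices, of degree at most $8$, whose edge expansion is bounded below by an absolute constant \cite[Section 8]{hlw}. We discard its loops. It follows that, for an absolute $C_1$ and all $(d_u)\in\T^m$,
\begin{equation}\label{eq:exp}
\min_{\theta\in\T}\ \avg_u\|d_u-\theta\|\le\avg_{u,u'}\|d_u-d_{u'}\|\le C_1\avg_{\text{edges }uu'}\|d_u-d_{u'}\|,
\end{equation}
where $\avg$ is the arithmetic mean. Indeed, for differences of an indicator function the second inequality is edge expansion. It extends to $\|\cdot\|$ because $2\|s-s'\|$ is the probability that a uniformly placed half circle separates $s$ from $s'$.

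The columns of $H$ are the pairs $(\iota,u)$ of a variable $\iota=(c,j)$ and a vertex $u$. Its rows, written as linear forms in a vector $\vartheta$, come in \emph{groups}.
\begin{itemize}
\item For each variable $\iota$ there is a group with the row $\vartheta_{\iota,u}-\vartheta_{\iota,u'}$ for each edge $uu'$.
\item For each equation there is a group with one row for each vertex $u$, namely the left side of the equation evaluated at $(\vartheta_{\iota,u})_\iota$.
\end{itemize}
This matrix is sparse. Let $\mathcal I_i$ consist of the $m$ columns of the variable $(c_i,0)$.

Put $\eta=1/1000$ and $\delta=\eta/(2+6C_1)$. Choose $\beta$ so that the mean of $\|w\|$ under the density proportional to $\exp(b\cos2\pi w)$ is at most $\delta/4$ whenever $b\ge\beta/8$. A row involves at most three radii, so $\mathbb P(b_j<\beta/8)\le3\delta/10$. Hence $\E\|W_j\|\le\delta/2$.

A group has between $m/2$ and $4m$ rows. The average of $\|W_j\|$ over it is a function of $O(m)$ independent variables: the radii involved, and one uniform variable for each row. Each of these changes the average by $O(1/m)$. By the bounded differences inequality, the average is at least $\delta$ with probability at most $e^{-c_0m}$, for an absolute $c_0>0$. There are polynomially many groups. We can therefore fix $m=O(\log N)$ such that
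\begin{equation}\label{eq:good}
\mathbb P\big(\text{every group has }\avg_j\|W_j\|<\delta\big)\ge0.99.
\end{equation}

\subsection{Long instances}

\begin{lem}\label{lem:rigid}
Suppose that the instance is long, and that $\theta$ satisfies each of (E1)--(E4) up to an error of norm at most $\eta$. Then $\|\theta_{c,0}\|\le\eta+2^{-9}$ for all $c$.
\end{lem}

\begin{proof}
We use two facts about doubling.

First, for each $c$ there is $t_c\in\T$ with $\|\theta_{c,j}-2^jt_c\|\le\eta$ for all $j\le J$. To see this, start from $s_J=\theta_{c,J}$ and work backwards. If $\|s_{j+1}-\theta_{c,j+1}\|\le\eta$, then (E1) gives $s_{j+1}=2\theta_{c,j}+\epsilon$ for a real $\epsilon$ with $|\epsilon|\le2\eta$. Set $s_j=\theta_{c,j}+\epsilon/2$, so that $2s_j=s_{j+1}$ and $\|s_j-\theta_{c,j}\|\le\eta$. Take $t_c=s_0$.

Second, if $\|2^jt\|\le1/4$ for all $0\le j\le j_0$, then $\|t\|\le2^{-j_0-2}$. This holds because $\|2s\|=2\|s\|$ when $\|s\|\le1/4$.

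Substitute $2^jt_c$ for $\theta_{c,j}$ in (E2)--(E4). The errors become at most $4\eta<1/4$. By the second fact, $(t_c)$ satisfies every instruction up to $2^{-J}$, and for $i\le n$
$$
\|t_{c_i'}\|\le2^{-J},\qquad\|t_i\|\le2^{-\ell-2}.
$$
Let $y\in\R^n$ represent $(t_1,\dots,t_n)$, with $|y|_\infty\le2^{-\ell-2}$. Induction over the instructions gives
$$
\|t_c-w_c(y)\|\le(2^c-1)2^{-J},\qquad|w_c(y)|\le2^c|y|_\infty.
$$
Taking $c=c_i'$ shows that each coordinate of $2Ay$ is within $2^{L-J}$ of an integer. The absolute row sums of $(2A)^{-1}=B/(2\Delta)$ are at most $2^N$. So some $v\in\Lambda$ has
$$
|y-v|_\infty\le2^{N+L-J}=2^{-\ell-L-10}.
$$
Then $|v|_\infty<2^{-\ell}$, and \eqref{eq:long} forces $v=0$. Therefore $\|t_c\|\le2^{L-J}+2^L|y|_\infty\le2^{-9}$, which proves the lemma.
\end{proof}

Call $\vartheta$ \emph{compatible} with $Y$ if every group has $\avg_j\|(Y-H\vartheta)_j\|<\delta$. Compatible points form an open set. Let $\widehat\Theta$ be the first compatible point in a fixed dense sequence, or zero if there is none. This is a measurable function of $Y$. It need not be efficiently computable.

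On the event in \eqref{eq:good}, $\Theta$ is compatible, and hence so is $\widehat\Theta$. Their difference $D=\widehat\Theta-\Theta$ then has $\avg_j\|(HD)_j\|\le2\delta$ in every group. By \eqref{eq:exp}, for each variable $\iota$ there is $\theta_\iota$ with $\avg_u\|D_{\iota,u}-\theta_\iota\|\le2C_1\delta$. Averaging over the group of an equation shows that $\theta$ satisfies that equation up to $2\delta+6C_1\delta=\eta$. Lemma \ref{lem:rigid} now gives
$$
\avg_u\|D_{(c_i,0),u}\|\le2\eta+2^{-9}<0.004.
$$

For any column $a$ we have $\E[\psi_a^2]=1$. Thus $1-Q_a$ is the least mean square error of an estimate of $\psi_a$ from $Y$. The estimate $\sqrt2\cos(2\pi\widehat\Theta_a)$ has squared error at most $\min\{8,8\pi\|D_a\|\}$. It follows that
$$
\avg_{a\in\mathcal I_i}(1-Q_a)\le8\pi(0.004)+8(0.01)<1/4,
$$
which proves the first assertion.

\subsection{Short instances}

Let $v$ be as in \eqref{eq:short}. Some coordinate of the integer vector $2Av$ is odd, since otherwise $v/2\in\Lambda$. Let it be coordinate $i$, so that $(Av)_i=1/2$ modulo one.

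Define a shift $\sigma$ of the angles by $\sigma_{(c,j),u}=2^jw_c(v)$. Then $H\sigma$ vanishes modulo one in all rows except those from (E4). In those rows its entries are the numbers $2^jv_{i'}$, for $i'\le n$ and $j\le\ell$, each repeated $m$ times. By \eqref{eq:short},
$$
\sum_j\|(H\sigma)_j\|^2\le\tfrac43\,m\,4^\ell|v|^2\le6m/\Gamma^2.
$$
The pair $(\Theta+\sigma,Y)$ follows the model \eqref{eq:obs} with $W$ replaced by $W-H\sigma$. Given the radii, the relative entropy between the law of $W_j$ and its translate by $t$ is
$$
b_j\,\E[\cos2\pi W_j\,|\,\rho]\,(1-\cos2\pi t)\le2\pi^2\beta\|t\|^2.
$$
So the relative entropy between the laws of $(\Theta,Y)$ and $(\Theta+\sigma,Y)$ is at most $12\pi^2\beta m/\Gamma^2$. Fix $\Gamma=O(\sqrt m)$ so that, by Pinsker's inequality, their total variation distance is at most $1/8$.

Let $a\in\mathcal I_i$ and $h(Y)=\E[\psi_a|Y]$. The function $\psi_ah$ takes values in $[-2,2]$. Its mean is $Q_a$ under the first law and $-Q_a$ under the second, because $\sigma_a=1/2$. Hence $2Q_a\le4\cdot\frac18$, which proves the second assertion. \qed

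\section{Proof of Theorem \ref{thm:1}}\label{app:b}

Suppose that an algorithm solves the test problem. Apply Proposition \ref{prop:red} and run the algorithm for every column in $\bigcup_i\mathcal I_i$, taking medians of repeated runs so that all answers are correct with high probability. Answer ``short'' if, in one of the sets, all outputs are at least $0.7$. By \eqref{eq:test} this decides the lattice instance.

It remains to verify (A1). Below, $C$ is an absolute constant that may change from line to line. The tensorization and perturbation principles used here and in Appendix \ref{app:c} can be found in \cite{bgl}.

Each cosine in \eqref{eq:V} involves at most $4$ coordinates and has bounded second derivatives. Each coordinate occurs in at most $15$ cosines. The absolute row sums of $\nabla^2V$ are therefore bounded, which gives (A1) 1.

For a set $\mathcal S$ of coordinates, let $\Ent_{\mathcal S}h$ be the expected conditional entropy of $h$ given the coordinates outside $\mathcal S$. We claim that
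\begin{equation}\label{eq:at}
\Ent h\le C\sum_{a=1}^d\Ent_{\{a\}}h.
\end{equation}
This statement is unchanged by coordinatewise bijections, so we may work with $(\Theta,Y)$. The coordinates of $(\Theta,W)$ are independent, and tensorization gives
$$
\Ent h\le\sum_i\E\Ent(h\,|\,\Theta_{-i},W)+\sum_j\E\Ent(h\,|\,\Theta,W_{-j}).
$$
The $j$th term of the second sum is $\Ent_{\{Y_j\}}h$. For the first sum let $\mathcal S_i=\{\Theta_i\}\cup\{Y_j:H_{ji}\ne0\}$. The coordinates outside $\mathcal S_i$ are functions of $(\Theta_{-i},W)$, so the $i$th term is at most $\Ent_{\mathcal S_i}h$.

The conditional law on $\mathcal S_i$ has a density between $1/C$ and $C$ with respect to the uniform product law. Recall that
$$
\Ent h=\inf_{c>0}\E[h\log(h/c)-h+c],
$$
where the integrand is nonnegative. The same formula gives expected conditional entropies if $c$ may depend on the conditioning coordinates. We can therefore pass to the uniform law, tensorize, and pass back, losing only a constant factor. This gives $\Ent_{\mathcal S_i}h\le C\sum_{a\in\mathcal S_i}\Ent_{\{a\}}h$. Each coordinate lies in at most three of the $\mathcal S_i$, and \eqref{eq:at} follows.

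Each one-dimensional conditional law of \eqref{eq:V} is a bounded perturbation of the standard Gaussian law. By the Holley--Stroock principle it satisfies a log-Sobolev inequality with an absolute constant. Inserting this in \eqref{eq:at} gives (A1) 2.

Finally, let $h$ be a density with respect to $\mu$, and let $\E_a$ denote conditional expectation given all coordinates but $a$. After one Gibbs step the density is $d^{-1}\sum_a\E_ah$. By convexity and \eqref{eq:at}, its entropy is at most
$$
\frac1d\sum_a\Ent(\E_ah)=\Ent h-\frac1d\sum_a\Ent_{\{a\}}h\le\Big(1-\frac1{Cd}\Big)\Ent h.
$$
This is (A1) 3. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:c}

The radii have density proportional to $\rho e^{K\rho^2}$ on $[0,1]$. For large $p$ they satisfy the condition of Proposition \ref{prop:red}, and hardness follows as in Appendix \ref{app:b}. We verify (A2), working first in the unscaled coordinates. Write
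$$
I_0(t)=\int_\T e^{t\cos2\pi w}dw=\sum_{j\ge0}\frac{(t/2)^{2j}}{j!^2}.
$$
For $t\ge0$ we have $1\le I_0(t)\le e^t$ and $0\le I_0'(t)/I_0(t)\le t/2$.

\emph{Step 1: curvature.} Let $M_j(s)$ be the product of the $s_i^{H_{ji}}$ with $H_{ji}>0$ and the $\bar s_i^{\,|H_{ji}|}$ with $H_{ji}<0$. Up to a constant,
\begin{align*}
V={}&\sum_{i,l}|u_{il}-\mathrm e(\alpha_{il})s_i|^2-K\sum_i|s_i|^2+p\sum_i\log\mathcal N(s_i)\\
&+\sum_j\Big\{\log I_0(\beta|M_j(s)|)-\beta\operatorname{Re}\big(\mathrm e(-y_j)M_j(s)\big)\Big\}.
\end{align*}
The last sum is smooth because $I_0$ is a power series in $t^2$. By sparsity its Hessian is bounded by an absolute constant. On the unit disc, $\pi-\mathcal N(s)=\int_{|u|>R}e^{-|u-s|^2}du$ and its first two derivatives are $O(e^{-R^2/2})=O(1/p)$. So the Hessian of the third sum is also bounded by an absolute constant.

For large $p$, the second derivative of $V$ in a direction $(\dot s,\dot u)$ is therefore at least
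$$
2\sum_{i,l}|\dot u_{il}-\mathrm e(\alpha_{il})\dot s_i|^2-4K\sum_i|\dot s_i|^2.
$$
Also $|\dot s_i|^2\le(2/p)\sum_l\{|\dot u_{il}-\mathrm e(\alpha_{il})\dot s_i|^2+|\dot u_{il}|^2\}$. Since $8K/p\le2$ for $p\ge16$, we obtain
\begin{equation}\label{eq:curv}
\nabla_x^2V\succeq-8p^{-1/2}I.
\end{equation}

\emph{Step 2: the marginal law of $X$.} We show that this law has Poincar\'e constant at most $C_\star:=17R^4e^{2R}$. By tensorization it is enough to consider a smooth function $h$ of one block $(S,U_1,\dots,U_p)$.

Given $\rho=|S|$, the point $S$ is uniform on a circle of radius $\rho\le1$. Independently of it, the $U_l$ are independent with density proportional to $e^{-|u|^2}I_0(2\rho|u|)$ on the disc $|u|\le R$. The Gaussian factor restricted to a disc has Poincar\'e constant at most one, and the other factor lies in $[1,e^{2R}]$. Hence
\begin{equation}\label{eq:cv}
\Var(h|\rho)\le e^{2R}\,\E[|\nabla h|^2\,|\,\rho].
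\end{equation}
Put $\bar h(\rho)=\E[h|\rho]$. Then
$$
\bar h'(\rho)=\E[\partial_\rho h\,|\,\rho]+\operatorname{Cov}\Big(h,\ \sum_l\partial_\rho\log I_0(2\rho|U_l|)\ \Big|\ \rho\Big).
$$
The summands are conditionally independent and lie in $[0,2\rho R^2]$. By the Cauchy--Schwarz inequality and \eqref{eq:cv},
\begin{equation}\label{eq:hp}
\bar h'(\rho)^2\le8R^4e^{2R}(1+p\rho^2)\,\E[|\nabla h|^2\,|\,\rho].
\end{equation}

Now let $\varpi(\rho)=\rho e^{K\rho^2}$, $\Pi(\rho)=\int_0^\rho\varpi$ and $\phi=\bar h-\bar h(1)$. Integration by parts on $[0,1]$ gives $\int\phi^2\varpi=-2\int\phi\phi'\Pi$. By the Cauchy--Schwarz inequality, $\int\phi^2\varpi\le\int\phi'^2(2\Pi/\varpi)^2\varpi$. Moreover
$$
\Big(\frac{2\Pi}{\varpi}\Big)^2=\Big(\frac{1-e^{-K\rho^2}}{K\rho}\Big)^2\le\min\Big\{1,\frac1{p\rho^2}\Big\}\le\frac2{1+p\rho^2}.
$$
With \eqref{eq:hp} this gives $\Var\bar h\le16R^4e^{2R}\E|\nabla h|^2$. Adding the expectation of \eqref{eq:cv} proves the claim.

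\emph{Step 3: the joint law.} Let $C_p$ denote constants that depend only on $p$. Given $X$, the coordinates of $Z$ are independent, with densities on $\T$ between $1/C_p$ and $C_p$. Thus, for smooth $h(z,x)$,
$$
\Var(h|X)\le C_p\,\E[|\nabla_zh|^2\,|\,X].
$$
The $x$-gradient of the conditional log-density of $Z$ is a sum of conditionally independent centred vectors. Each is bounded by $C_p$ and is supported on a bounded number of coordinates, and each coordinate is used by at most $C_p$ of them. The covariance matrix of the sum is therefore at most $C_pI$. Differentiating under the expectation gives
$$
|\nabla_x\E[h|X]|^2\le2\,\E[|\nabla_xh|^2\,|\,X]+C_p\Var(h|X).
$$
Apply Step 2 to $\E[h|X]$ and add $\E\Var(h|X)$. This yields
$$
\Var h\le2C_\star\,\E|\nabla_xh|^2+C_p\,\E|\nabla_zh|^2.
$$

\emph{Step 4: scaling.} Divide $x$ by $\sqrt{2C_\star}$ and $z$ by $\sqrt{C_p}$, with $C_p$ from the last display. Then (A2) 2 holds. By \eqref{eq:curv}, the $x$-Hessian is now at least $-16C_\star p^{-1/2}I$. Since $C_\star=p^{o(1)}$, (A2) 3 holds once $p$ is large enough in terms of $\varepsilon$.

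For this $p$, the potential is a sum of smooth terms of finitely many types on compact sets. Each term involves a bounded number of coordinates, and each coordinate occurs in at most $C_p$ terms. This gives (A2) 1. \qed

\section{Proofs of Theorem \ref{thm:3} and Proposition \ref{prop:oracle}}\label{app:d}

\subsection{Part 1 of Theorem \ref{thm:3}}

Expand $f$ and $g$. This writes $\partial_iF(\xi)$ as a linear combination, with bounded computable coefficients, of polynomially many moments
$$
\E\Big[\chi(Z)\prod_{l=1}^j\E[\phi_l(Z,X)|Z]\Big],\qquad0\le j\le q.
$$
Here $\chi$ and the $\phi_l$ take values in $[-1,1]$ and are computed by circuits. For $j\ge1$ we have the polarization identity
$$
u_1\cdots u_j=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big(\sum_l\sigma_lu_l\Big)^j.
$$
Using it, and splitting $\chi$ into its positive and negative parts, we reduce to moments $\E[\chi s^j]$ with $\chi\in[0,1]$, $s=\E[\phi|Z]$ and $|\phi|\le1$.

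Let $0\le t\le1/4$. Given $(Z,X)$, draw a bit $O$ with mean $\chi(Z)$, and then a sign $\Sigma_t$ with mean $O(1/2+t\phi)$. The bit $O$ is independent of $X$ given $Z$. With entropies in nats, it follows that
$$
\Psi(t):=\mathcal H(Z,O)+\log2-\mathcal H(Z,O,\Sigma_t)=\E\big[\chi\,\zeta(\tfrac12+ts)\big],\qquad\zeta(y)=\sum_{l\ge1}\frac{y^{2l}}{2l(2l-1)}.
$$
The function $\zeta$ and all its derivatives are positive at $1/2$. For $t\le1/(4q)$, Taylor's formula gives
$$
t^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\Psi(lt)=\zeta^{(j)}(\tfrac12)\,\E[\chi s^j]+O_q(t).
$$
Take $t$ to be a small enough inverse polynomial, and write constants as multiples of the entropy of a fair bit. Then $\partial_iF(\xi)-a-1/(2M)$ is within $1/(10M)$ of a sum $\sum_l\lambda_l\mathcal H(\nu_l)$. The sum has polynomially many terms, the $\lambda_l$ are computable and polynomially bounded, and each $\nu_l$ is a law on at most $d+2$ bits.

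By (A3) 2, $j\tau$ Gibbs steps are within $2^{-j}$ of $\mu$. We can thus construct in polynomial time a circuit $\nu_l'$ that is exponentially close to $\nu_l$ in total variation. Two laws on $d+2$ bits at distance $\epsilon$ have entropies that differ by $O(d\epsilon+\sqrt\epsilon)$. So we may replace each $\nu_l$ by $\nu_l'$, at a further total error of $1/(10M)$.

Multiply the sum by a large enough polynomial and round its coefficients to integers $n_l$. The result $\sum_ln_l\mathcal H(\nu_l')$ is at least one bit in the first case of \textsc{Gradient}, and at most minus one bit in the second. Let $D_0$ output $n_l$ independent copies of each $\nu_l'$ with $n_l>0$. Let $D_1$ output $|n_l|$ independent copies of each $\nu_l'$ with $n_l<0$. This reduces \textsc{Gradient} to Entropy Difference.

\subsection{Part 2 of Theorem \ref{thm:3}}

We reduce from Statistical Difference, using the model of Section \ref{sec:m3}. Call cell $t$ \emph{faulty} if $E_t>0$.

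\emph{A counting bound.} Fix the inputs and cells $1,\dots,t$. Give each completion of the remaining cells the weight $2^{-\lambda\sum_{t'>t}E_{t'}}$. A cell that is not faulty is determined by its clock bit, the inputs and the earlier cells. Along a stretch of such cells the clock does not increase. A completion with $j$ faulty cells is therefore determined by their positions and contents, together with the number of clock bits equal to one in each of the $j+1$ stretches around them. These completions have total weight at most
\begin{equation}\label{eq:count}
(T2^\kappa)^j(T+1)^{j+1}2^{-\lambda j}\le(T+1)200^{-j}.
\end{equation}

\emph{The value of $Q$.} Each input has exactly $T+1$ completions without faults, one for each number of clock bits equal to one. By \eqref{eq:count}, a fault occurs with probability at most $1/199$. Given that none occurs, the input and this number are independent and uniform. If the number is at least $T_0$, then $Z=\mathcal C(b,\omega)$. So the law of $(b,Z)$ is within $0.02$ in total variation of the law of $(b,\mathcal C(b,\omega))$ for uniform $(b,\omega)$.

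Under the latter law, the quantity
$$
\bar D=\E\big|\E[\psi|Z]\big|=\sum_z\big|\mathbb P(b=0,Z=z)-\mathbb P(b=1,Z=z)\big|
$$
equals the total variation distance between $D_0$ and $D_1$. Under $\mu$ it differs from that distance by at most $0.04$. Since $\bar D^2\le Q\le\bar D$, the two cases of Statistical Difference give $Q\ge3/4$ and $Q\le1/4$ respectively. That is, $F'(1)\ge3/2$ or $F'(1)\le1/2$.

\emph{Mixing.} For $0\le t\le T$, let $\mathcal R_t$ be the following map on configurations. It keeps the inputs and cells $1,\dots,t$. In each later cell it sets the clock and value bits to zero and the auxiliary bits to their correct values, so that no later cell is faulty. Then $\mathcal R_T$ is the identity and $\mathcal R_{t-1}\mathcal R_t=\mathcal R_{t-1}$. Write $\Omega_t$ for the range of $\mathcal R_t$. By \eqref{eq:count},
$$
\mu(\mathcal R_t^{-1}\{y\})\le2(T+1)\mu(y),\qquad y\in\Omega_t.
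$$
The set $\Omega_0$ is a copy of the cube of inputs, and $\mu$ is constant on it. Let $y^{(i)}$ be the point of $\Omega_0$ that differs from $y\in\Omega_0$ in input $i$.

For a function $h$, write
$$
h=h\circ\mathcal R_0+\sum_{t=1}^T(h\circ\mathcal R_t-h\circ\mathcal R_{t-1})
$$
and subtract the uniform average of $h$ over $\Omega_0$. The Cauchy--Schwarz inequality and the Poincar\'e inequality of the cube give
\begin{align*}
\Var h\le{}&4T(T+1)\sum_{t=1}^T\sum_{y\in\Omega_t}\mu(y)\{h(y)-h(\mathcal R_{t-1}y)\}^2\\
&+4(T+1)\sum_i\sum_{y\in\Omega_0}\mu(y)\{h(y)-h(y^{(i)})\}^2.
\end{align*}
Each pair of configurations here differs in a bounded number of bits. These are the bits of cell $t$, or input $i$, and the auxiliary bits of the at most three cells that read them. Join each pair by flipping these bits one at a time.

Along such a path $\mathcal E$ changes by $O(\lambda)$, so all probabilities on it are within a factor $T^{O(1)}$ of $\mu(y)$. A given flip lies on at most $T^{O(1)}$ of the paths, since their starting points are within bounded Hamming distance of it. The right side is therefore at most $T^{O(1)}$ times
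$$
\frac1d\sum_{\{y,y'\}\text{ adjacent}}\frac{\mu(y)\mu(y')}{\mu(y)+\mu(y')}\{h(y)-h(y')\}^2,
$$
which is the Dirichlet form of the Gibbs sampler. The spectral gap is thus at least $T^{-O(1)}$. The sampler is an average of projections, so its spectrum is nonnegative. Also $\log(1/\min\mu)=O(T\lambda)$. Hence (A3) 2 holds with $\tau$ a fixed polynomial in $T$.

\subsection{Part 3 of Theorem \ref{thm:3}}

In the test problem $F(\xi)-F(\xi^\star)\ge(\xi-\xi^\star)^2$. Minimizing to within $1/100$ therefore solves it, and by the preceding subsection decides Statistical Difference. So an efficient minimization algorithm implies $\mathrm{SZK}=\mathrm{BPP}$.

Conversely, suppose that $\mathrm{SZK}=\mathrm{BPP}$, so that \textsc{Gradient} has a randomized polynomial-time decision procedure. The partial derivatives of $F$ are polynomially bounded. Run the procedure, amplified, with gap $1/M'$ at all thresholds $a$ on a grid of mesh $1/M'$ that extends beyond their range. With high probability the largest accepted threshold is within $2/M'$ of $\partial_iF(\xi)$, whatever the procedure does outside its promise. Thus $\nabla F$ can be computed to any inverse polynomial accuracy $\epsilon$.

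Now use $n$ steps of projected gradient descent on $[0,1]^k$. Let $G$ be a polynomial bound on the norms of the computed gradients, and take a dyadic step of order $\sqrt k/(G\sqrt n)$. For convex $F$, the average of the iterates has error $O(G\sqrt{k/n}+\sqrt k\,\epsilon)$. This is below $1/M$ for polynomial $n$ and $1/\epsilon$. \qed

\subsection{Proposition \ref{prop:oracle}}

Let $\mathcal C:\{0,1\}^{n+1}\to\{0,1\}^{n+1}$ be an arbitrary function. Repeat Section \ref{sec:m3} with $T_0=n+1$, letting $G_t$ be bit $t$ of $\mathcal C(b,\omega)$ for $t\le T_0$. Use no auxiliary bits, and let $E_t$ be the indicator that \eqref{eq:gate} fails. Then $d=O(n)$.

The counting bound and the calculation of $Q$ are unchanged. The mixing proof also applies. Its paths flip inputs only in $\Omega_0$, where this does not change $\mathcal E$, and flipping $c_t$ or $v_t$ affects only $E_t$ and $E_{t+1}$.

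A density value can be computed from one value of $\mathcal C$. So can an exact draw from $\mu$, because summing over the value bits shows that the inputs are uniform under $\mu$. It is therefore enough to bound the number of queries to $\mathcal C$.

Consider two random choices of $\mathcal C$. In the first it is a uniform permutation, so that $Q\ge3/4$. In the second, $\mathcal C(0,\cdot)$ is a uniform injection and $\mathcal C(1,\omega)=\mathcal C(0,\varsigma(\omega))$ for an independent uniform permutation $\varsigma$, so that $Q\le1/4$.

In both cases, distinct queries return uniformly distributed distinct values until a value repeats. In the first case no value repeats. In the second, a repeat occurs within $j\le2^{n-1}$ queries with probability $O(j^22^{-n})$. Distinguishing the two cases with constant advantage thus requires $\Omega(2^{n/2})$ queries. \qed

\end{document}
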